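\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}

\title{Finite Horizon Singular Control of a One-dimensional Diffusion without Convexity: Optimal Policies, Classical Solutions and the Dynkin Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
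We study two-sided singular control of a nondegenerate one-dimensional diffusion on a finite horizon, with no convexity and no assumption on the shape of the action regions. The coefficients and the holding cost are continuous in time and locally Lipschitz in space, the control costs are smooth and positive, and growth conditions are imposed at infinity. We prove that an optimal control exists in the strong formulation from every initial point, and that the optimal controls are exactly the solutions of a Skorokhod problem with jumps. We give necessary and sufficient conditions for the value function to be a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation, and for its derivative to coincide with a solution of the double obstacle problem of the associated Dynkin game. If the coefficients and the holding cost have continuous space derivatives, then outside a countable set of times the value function can be singular only at repelling boundaries. Every countable set of interior times can occur as the exceptional set. For convex data a classical solution always exists.
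\end{abstract}

\section{Introduction}

In a singular control problem a diffusion is steered by a process of bounded variation, at a cost proportional to the displacement. Such problems arise in inventory management, reversible investment and trading with transaction costs. One would like to know whether an optimal policy exists, what it looks like, and whether the value function $W$ solves the HJB equation in the classical sense.

The usual route to these questions passes through optimal stopping. Karatzas and Shreve \cite{KS} identified the derivative of the value of a convex one-sided problem with the value of a stopping problem. For two-sided control the stopping problem becomes a Dynkin game, see Fukushima and Taksar \cite{FT} and Boetius \cite{Bo}, or a family of switching problems, see Guo and Tomecek \cite{GT}. Convex $C^2$ solutions for nonlinear diffusions were obtained by Ma \cite{Ma}. On a finite horizon the free boundaries move, and particular models were solved by Dai and Yi \cite{DY} and by De Angelis and Ferrari \cite{DF}.

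Yang \cite{Y} treated a diffusion with affine drift, time independent volatility and time dependent costs. His hypotheses make the continuation region of the game a band between two curves, and he assumes that these curves are $C^1$. His main results (Theorems 4.1, 4.2 and 5.2 of \cite{Y}) state that the integrated value of the game is a $C^{1,2}$ solution of the HJB equation, and that reflection at the curves is optimal, with a possible jump at maturity. More recent work goes further under convexity or concavity. Bovo and De Angelis \cite{BD} and Bovo and Milazzo \cite{BM} obtain optimal reflection and global regularity in a controller-stopper game whose data are convex in space and monotone in time. Jeon, Kim, Park and Reppen \cite{JKPR} obtain smooth boundaries and optimal reflection in a concave multi-factor investment model. Chen and Qian \cite{CQ} prove $C^{2,\alpha}$ regularity for concave solutions of stationary problems.

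Less is known without convexity. Sobolev regularity for equations with a gradient constraint goes back to Evans \cite{Ev} and Wiegner \cite{Wi} in the elliptic case and to Zhu \cite{Zh} in the parabolic case. The compactness arguments of \cite{HS,BR,Co} give optimal controls in the weak formulation, in which the probability space is part of the control. The explicitly solved models of De Angelis, Ferrari and Moriarty \cite{DFM1,DFM2} and of Jonsson \cite{Jo} exhibit disconnected regions and repelling boundaries, from which the optimal process jumps.

This paper treats the general time inhomogeneous problem under Assumption \ref{as:main}, which contains only nondegeneracy, regularity and growth conditions. The results are expressed through an explicit function $U$, defined in (\ref{U}), which is the residual of the linear equation in the action regions. In the concave stationary case a corresponding formula appears in \cite[Lemma 4]{CQ}. We prove the following.
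\begin{enumerate}
\item An optimal control exists from every initial point and on every probability space carrying the Brownian motion. The optimal controls are exactly the solutions of a Skorokhod problem for the set $\{U=0\}$ (Theorems \ref{th:ver} and \ref{th:ex}).
\item A solution of the double obstacle problem of the game equals $W_x$ if and only if it satisfies two explicit conditions (Theorem \ref{th:game}).
\item At positive times, $W$ fails to be $C^{1,2}$ exactly at the discontinuities of $U$ (Theorem \ref{th:reg}). If the coefficients and the holding cost have continuous space derivatives, then outside countably many times these points are the repelling boundary points at which $U>0$ (Theorem \ref{th:sing}). Both kinds of singularity occur.
\item In the band geometry of \cite{Y}, and with such derivatives, reflection is optimal with no regularity hypothesis on the two curves, and $W$ is classical exactly when they are continuous (Corollary \ref{cor:band}). For convex data, $W$ is classical with no hypothesis on the curves (Theorem \ref{th:convex}).
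\end{enumerate}

Several tools are borrowed. The existence proof rests on submodularity in the sense of Topkis \cite{To}, which was used for monotone follower games in \cite{DiF}, and on Le Gall's argument for the vanishing of a local time \cite{LG}. We also use Campanato's iteration, the quadratic barrier of the obstacle problem \cite{Ca}, and a variant of the convexity argument of Alvarez, Lasry and Lions \cite{ALL}.

Section \ref{s:form} formulates the problem. Section \ref{s:hjb} studies the HJB equation, and Section \ref{s:game} its relation to the Dynkin game. Optimal policies are constructed in Section \ref{s:control}. Section \ref{s:fb} deals with the free boundaries and the singular set, and is followed by concluding remarks.

\section{Problem Formulation}\label{s:form}

Let $S=[0,T)\times\R$. A \emph{basis} is a filtered probability space that satisfies the usual conditions and carries a Brownian motion $B$. A \emph{trajectory} from $(s,x)\in\bar S$ is an adapted c\`adl\`ag process $X$ on $[s,T]$ with
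\begin{equation}\label{sde}
dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dB_t+dA_t,\qquad X_{s-}=x .
\end{equation}
Here $A=A^{(1)}-A^{(2)}$ is the minimal decomposition of a process of bounded variation, $A^{(i)}_{s-}=0$, and the variation $|A|=A^{(1)}+A^{(2)}$ satisfies $E|A|_T<\infty$. Jumps at $s$ and at $T$ are allowed.

As in \cite{Zh,Y}, a jump is charged along the interval $I_r$ between $X_{r-}$ and $X_r$. Writing $A^{(i),c}$ for the continuous part of $A^{(i)}$, put
\[
\int_s^t\phi\circ dA^{(i)}=\int_s^t\phi(r,X_r)\,dA^{(i),c}_r+\sum_{s\le r\le t,\ \Delta A^{(i)}_r>0}\ \int_{I_r}\phi(r,y)\,dy ,
\]
and $\phi\circ dA=\phi\circ dA^{(1)}-\phi\circ dA^{(2)}$. The cost and the value function are
\begin{equation}\label{cost}
J(X)=E\Big[\int_s^TH(t,X_t)\,dt+\sum_{i=1}^2\int_s^Tf_i\circ dA^{(i)}+G(X_T)\Big],\qquad W(s,x)=\inf J(X),
\end{equation}
where the infimum is over all bases and all trajectories from $(s,x)$. The following is assumed throughout the paper.

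\begin{assumption}\label{as:main}
\begin{enumerate}
\item[(a)] The functions $\mu,\sigma,H$ are continuous on $\bar S$ and locally Lipschitz in $x$, uniformly in $t$. Moreover $0<\sigma\le C$ and $|\mu|\le C(1+|x|)$.
\item[(b)] $G$ is continuous, and $H$ and $G$ are bounded below.
\item[(c)] The functions $f_1,f_2\in C^{1,2}(\bar S)$ are positive, and $f_i$, $1/f_i$, $\partial_tf_i$, $\partial_xf_i$ are bounded.
\end{enumerate}
\end{assumption}

Let $a=\sigma^2/2$ and
\[
\cL v=v_t+av_{xx}+\mu v_x,\qquad \tL v=v_t+(av_x+\mu v)_x ,
\]
so that $\partial_x\cL=\tL\partial_x$. With $F_i(t,x)=\int_0^xf_i(t,y)\,dy$, define
\[
Q_1=H-\cL F_1,\qquad Q_2=H+\cL F_2 .
\]
These functions are continuous, and locally Lipschitz in $x$. The terminal cost after an optimal last jump is
\begin{equation}\label{Ghat}
\hat G(x)=\min_{y\in\R}\Big\{G(y)+\big(F_1(T,y)-F_1(T,x)\big)^++\big(F_2(T,x)-F_2(T,y)\big)^+\Big\}.
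\end{equation}
For $\varphi\in C^{1,2}$, It\^o's formula along a trajectory reads
\begin{equation}\label{ito}
\varphi(t,X_t)=\varphi(s,x)+\int_s^t\cL\varphi\,dr+\int_s^t\sigma\varphi_x\,dB+\int_s^t\varphi_x\circ dA ,
\end{equation}
and Gronwall's inequality gives
\begin{equation}\label{moment}
E\sup_t|X_t|\le C(1+|x|+E|A|_T).
\end{equation}

The problem can be reduced to unit control costs. Add constants so that $H,G\ge0$, and put
\[
\Phi=\tfrac12(F_1+F_2),\qquad \Psi=\tfrac12(F_2-F_1).
\]
The map $\Phi(t,\cdot)$ is increasing and bi-Lipschitz. By (\ref{ito}), $\Phi(t,X_t)$ is a trajectory with drift $\cL\Phi$, volatility $\sigma\Phi_x$ and controls $\int\Phi_x\circ dA^{(i)}$. Since $f_1=\Phi_x-\Psi_x$ and $f_2=\Phi_x+\Psi_x$, formula (\ref{ito}) for $\Psi$ shows that $J(X)-\Psi(s,x)$ is the cost of this new trajectory for unit control costs, holding cost $H+\cL\Psi$ and terminal cost $G-\Psi(T,\cdot)$.

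We take $\Phi(t,x)$ as the new space variable and keep the old letters. In these \emph{normalized variables}, Assumption \ref{as:main}(a) holds, $f_1=f_2=1$, $Q_1=H-\mu$ and $Q_2=H+\mu$. The function $\Psi$ is $C^{1,2}$ and, for some $\kappa>0$,
\begin{equation}\label{Psi}
|\Psi_x|\le1-\kappa,\qquad |\cL\Psi|\le C(1+|x|),\qquad H\ge\cL\Psi,\qquad G\ge-\Psi(T,\cdot).
\end{equation}
In particular $H,G\ge-C(1+|x|)$. By (\ref{ito}) and (\ref{Psi}), every trajectory and every stopping time $\tau\in[s,T]$ satisfy
\begin{equation}\label{coer}
E\Big[\int_s^\tau H\,dt+|A|_\tau-\Psi(\tau,X_\tau)\Big]\ge\kappa E|A|_\tau-\Psi(s,x).
\end{equation}

The notions that appear in our theorems are invariant under this transformation. Theorems and the corollary are stated in the original variables. Lemmas, propositions and proofs use the normalized variables, except in Section \ref{s:game}. Arguments for one direction of control have mirror images for the other, which we omit.

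\section{Time Inhomogeneous HJB Equation}\label{s:hjb}

The HJB equation is
\begin{equation}\label{hjb}
\min\{\cL w+H,\ w_x+f_1,\ f_2-w_x\}=0\ \text{ in }S,\qquad w(T,\cdot)=\hat G .
\end{equation}
For $z=(t,x)$ let $R_r(z)=[t,t+r^2)\times(x-r,x+r)$. By a \emph{solution} of (\ref{hjb}) we mean a function $w\in C(\bar S)$, bounded below, with $w(T,\cdot)=\hat G$, which is Lipschitz in $x$ with $-f_1\le w_x\le f_2$, and which has the following properties for $z\in S$ and $\varphi$ of class $C^{1,2}$ near $z$.
\begin{enumerate}
\item[(V1)] If $w-\varphi$ attains its maximum over some $R_r(z)$ at $z$, then $(\cL\varphi+H)(z)\ge0$.
\item[(V2)] If $w-\varphi$ attains its minimum over some $R_r(z)$ at $z$, and $-f_1<\varphi_x<f_2$ at $z$, then $(\cL\varphi+H)(z)\le0$.
\end{enumerate}
In normalized variables it is $w+\Psi$ that is bounded below.

\begin{proposition}\label{p:visc}
$W$ is a solution of (\ref{hjb}).
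\end{proposition}

\begin{proof}
Let $X^r$ be the trajectory from $(s,x)$ that is sent back to $x$ whenever $|X^r-x|=r$ and is otherwise uncontrolled. By a fourth moment estimate, each excursion lasts at most $h$ with conditional probability at most $C_rh^2$. Hence the expected number of returns in $[s,s+h]$ is finite and $O(h^2)$, locally uniformly in $x$. So $W$ is locally bounded above. Also $W\ge-\Psi$ by (\ref{coer}), $W(T,\cdot)=\hat G$, and an initial jump shows that $W$ is $1$-Lipschitz in $x$.

Put $J_\tau(X)=E[\int_s^\tau H\,dt+|A|_\tau+W(\tau,X_\tau)]$. We claim that
\begin{equation}\label{dpp}
W(s,x)\le J_t(X^r),\qquad J_\tau(X)\le J(X)
\end{equation}
for deterministic $t$, trajectories $X$ of finite cost, and stopping times $\tau$ with finitely many values. For the first inequality, jump at time $t$ to the nearest point of a finite $\eps$-net and continue with an independent $\eps$-optimal trajectory from that point. For the second, condition on $\{\tau=t,\ j\eps\le X_t<(j+1)\eps\}$. The remainder of $X$ is then a trajectory from $(t,j\eps)$ with an initial jump of size at most $\eps$. In both cases let $\eps\to0$.

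Apply (\ref{dpp}) with $\tau=t$ and nearly optimal $X$. Using (\ref{moment}), (\ref{coer}) and
\[
|A|_t+W(t,X_t)\ge W(t,x)-|X_t-x-A_t| ,
\]
we get $|W(t,x)-W(s,x)|\le C\sqrt{t-s}$, locally uniformly in $x$. Thus $W$ is continuous, and the second inequality in (\ref{dpp}) extends to all stopping times by approximation from above.

In the situation of (V1) with $z=(s,x)$, the first inequality for $X^{r/2}$ and (\ref{ito}) give $0\le E\int_s^{s+h}(\cL\varphi+H)\,dt+O(h^2)$. Dividing by $h$ proves (V1).

Suppose (V2) fails at $z=(s,x)$. We may assume that $W(z)=\varphi(z)$ and that $W\ge\varphi$, $\cL\varphi+H\ge\delta$ and $|\varphi_x|\le1-\delta$ on $\overline{R_r(z)}$, with $\delta>0$. For a trajectory $X$ let $\tau$ be the exit time of $(t,X_t)$ from $R_r(z)$. Shorten the jump at $\tau$ so that it ends in $[x-r,x+r]$. This does not increase $J_\tau$, since $W$ is $1$-Lipschitz. With $A'$ the shortened control, (\ref{ito}) gives
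\[
J(X)\ge W(z)+\delta E[\tau-s+|A'|_\tau].
\]
Formula (\ref{ito}) for $(t-s)+(y-x)^2$ gives $r^2\le CE[\tau-s+|A'|_\tau]$. Hence $J(X)\ge W(z)+\delta r^2/C$ for all $X$, a contradiction.
\end{proof}

We use the following linear theory, see \cite[Chapter VII]{Li}. Let $\mathcal P=\partial_t+a\partial_{xx}+b\partial_x+c$ with $b,c$ bounded and measurable, and let $D=[t_1,t_2)\times(x_1,x_2)$. Local spaces refer to compact subsets, which may meet $t=t_1$.
\begin{enumerate}
\item[(L1)] For $g\in L^\infty(D)$ and continuous data on $\bar D\setminus D$, the equation $\mathcal Pv=g$ has a solution that lies in $C(\bar D)\cap W^{1,2}_{p,\loc}(D)$ for all $p<\infty$. If $v\in W^{1,2}_{2,\loc}(D)$, $2\le p<\infty$ and $D'\subset D$ is compact, then $\|v\|_{W^{1,2}_p(D')}\le C(\|\mathcal Pv\|_{L^p(D)}+\|v\|_{L^\infty(D)})$. For $p>3$ the left side controls H\"older norms of $v$ and $v_x$.
\item[(L2)] If $O$ is relatively open in $D$, $v\in C(\bar O)\cap W^{1,2}_{2,\loc}(O)$, $\mathcal Pv\ge0$ in $O$ and $v\le0$ on $\bar O\setminus O$, then $v\le0$ in $O$.
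\end{enumerate}
Applying (L1) to difference quotients in $x$ gives a third fact.
\begin{enumerate}
\item[(L3)] If $v\in W^{1,2}_{p,\loc}$ for all $p<\infty$ and $\cL v$ is locally Lipschitz in $x$, uniformly in $t$, then $v_x\in W^{1,2}_{p,\loc}$ for all $p<\infty$. If $\cL v$ is also continuous, then $v\in C^{1,2}$.
\end{enumerate}

Let $w$ be any solution. For $z=(t,x)$ put
\begin{align*}
\alpha(z)&=\min\{y\le x:\ w(t,x)=w(t,y)+x-y\},\\
\beta(z)&=\max\{y\ge x:\ w(t,x)=w(t,y)+y-x\},
\end{align*}
and $d=\beta-\alpha$. For $y$ in either set, $(w+\Psi)(t,x)-(w+\Psi)(t,y)\ge\kappa|x-y|$. Hence $\alpha$ and $\beta$ are finite and
\begin{equation}\label{dbound}
d(t,x)\le C(1+|x|).
\end{equation}
Since $w$ is continuous, $d$ is upper semicontinuous. The letter $L$ denotes a Lipschitz constant in $x$ of $Q_1,Q_2$ on a sufficiently large bounded set.

\begin{lemma}\label{l:slide}
If $w-\varphi$ attains its minimum over $R_r(z)$ at $z$, then $(\cL\varphi+H)(z)\le Ld(z)$.
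\end{lemma}

\begin{proof}
We have $|\varphi_x(z)|\le1$, so by (V2) and symmetry we may assume $\varphi_x(z)=1$. Since $\varphi(t,y)-\varphi(z)\le y-x$ for $y>x$ near $x$, we have $\varphi_{xx}(z)\le0$. Thus $(\cL\varphi+H)(z)\le\varphi_t(z)+Q_2(z)$, and it is enough to prove
\begin{equation}\label{slide}
c\le-\min_{\alpha(z)\le y\le x}Q_2(t,y)\qquad\text{for every }c<\varphi_t(z).
\end{equation}
Choose $\rho>0$ with $w(s,x)>w(z)+c(s-t)$ for $t<s\le t+\rho$. Fix $x_1<\alpha(z)$, let $K=[t,t+\rho]\times[x_1,x]$, and put
\[
g_\eta(s,y)=w(s,y)-w(z)-c(s-t)-(1-\eta)(y-x).
\]
On $K$ we have $g_0(s,y)\ge g_0(s,x)\ge0$, and the zero set of $g_0$ is $\{t\}\times[\alpha(z),x]$. So for small $\eta>0$ the function $g_\eta$ is positive on the sides $s=t+\rho$ and $y=x_1$, and nonnegative on the side $y=x$.

If $\min_Kg_\eta<0$, let $z_\eta$ be a minimum point. Otherwise let $z_\eta=z$. In this second case $g_\eta\ge0$ also for $s\ge t$, $y\ge x$ near $z$, because $\varphi_t>c$ and $\varphi_x>1-\eta$ there. In both cases (V2) applies at $z_\eta$ to an affine test function, and gives
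\[
c+(1-\eta)\mu(z_\eta)+H(z_\eta)\le0 .
\]
Since $g_\eta(z_\eta)\le0$, the points $z_\eta$ accumulate on $\{t\}\times[\alpha(z),x]$ as $\eta\to0$. This proves (\ref{slide}).
\end{proof}

\begin{proposition}\label{p:sob}
Every solution $w$ lies in $W^{1,2}_{p,\loc}(S)$ for all $p<\infty$, and $0\le\cL w+H\le Ld$ a.e.\ on bounded sets.
\end{proposition}

\begin{proof}
In a rectangle $D\subset S$ solve $\cL v_n+H=n(v_n-w)$ with $v_n=w$ on $\bar D\setminus D$. By (L1) and (L3), $v_n\in C^{1,2}(D)$. A positive maximum of $w-v_n$ would contradict (V1). At a positive maximum of $v_n-w$, Lemma \ref{l:slide} gives $n(v_n-w)\le L\sup_Dd$. Therefore
\[
0\le\cL v_n+H=n(v_n-w)\le L\sup_Dd .
\]
So $v_n\to w$ uniformly, and $(v_n)$ is bounded in $W^{1,2}_{p,\loc}(D)$. In the limit, $0\le\cL w+H\le L\sup_Dd$ a.e.\ in $D$. Now use small rational rectangles and the upper semicontinuity of $d$.
\end{proof}

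In particular $w_x$ is continuous on $S$. Define the action regions and the inaction region by
\[
\cK_1=\{w_x=-f_1\},\qquad \cK_2=\{w_x=f_2\},\qquad \cC=S\setminus(\cK_1\cup\cK_2).
\]
On the relatively open set $\cC$ we have $d=0$. So by (L3), $w\in C^{1,2}(\cC)$ and $\cL w+H=0$ there.

\begin{lemma}\label{l:strict}
For every solution $w$ there are functions $w^\eps\in C(\bar S)$, of class $C^1$ in $x$ on $S$, with $w^\eps\to w$ pointwise as $\eps\to0$ and $w^\eps\ge w+c_\eps(1+x^2)$, $c_\eps>0$. Near each point of $S$ at which $|w^\eps_x|\le1$, the function $w^\eps$ is $C^{1,2}$ and $\cL w^\eps+H<0$. Moreover, $W$ is the only solution of (\ref{hjb}).
\end{lemma}

\begin{proof}
Let $P=w+\Psi-\inf(w+\Psi)+\frac\kappa2\sqrt{1+x^2}$. By (\ref{Psi}), $P_x>0$ on $\cK_2$, $P_x<0$ on $\cK_1$, and $\cL P\le CP$ in $\cC$. Since $P_x$ is bounded and $P\ge\kappa/2$, there is $n$ with $\cL(P^2)<nP^2$ in $\cC$. Put $w^\eps=w+\eps e^{n(T-t)}P^2$. Then $|w^\eps_x|>1$ on $\cK_1\cup\cK_2$ and $\cL w^\eps+H<0$ in $\cC$, as required.

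Let $w'$ be another solution. If $w'-w^\eps$ were positive somewhere, it would attain its maximum at a point of $S$. There $|w^\eps_x|\le1$, and (V1) for $w'$ would fail. So $w'\le w$, and by symmetry $w'=w$.
\end{proof}

From now on $w=W$. A \emph{facet} of $\cK_i$ at time $t$ is a connected component of $\{x:(t,x)\in\cK_i\}$. Its \emph{landing point} is its right end if $i=1$ and its left end if $i=2$. The landing point is finite by (\ref{dbound}). The other end, if finite and different from the landing point, is the \emph{repelling end}. For $(t,x)\in\cK_i$ let $\pi(t,x)$ be the landing point of the facet containing $x$, and let $\pi(t,x)=x$ on $\cC$. In normalized variables $d=|x-\pi|$. Define
\begin{equation}\label{U}
U(t,x)=\begin{cases}Q_i(t,x)-Q_i(t,\pi(t,x)),&(t,x)\in\cK_i,\ i=1,2,\\ 0,&(t,x)\in\cC .\end{cases}
\end{equation}

We call $z\in S$ \emph{regular} if $W_t$ and $W_{xx}$ have finite essential limits at $z$, and \emph{singular} otherwise. Because $W$ and $W_x$ are continuous, at a regular point the classical derivatives exist and equal these limits. So $W$ is $C^{1,2}$ on a relatively open set if and only if all its points are regular.

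\begin{lemma}\label{l:osc}
Let $z_0\in\cK_1\cup\cK_2$ and $\omega>0$. If the essential oscillation of $\cL W+H$ on some neighborhood of $z_0$ is less than $\omega$, then
\[
|W_{xx}|\le C\omega\quad\text{on $\cC$ near $z_0$},
\]
where $C$ does not depend on $\omega$.
\end{lemma}

\begin{proof}
For $z=(t,x)$ near $z_0$ let $e(r)=r^{-1}\inf_\ell\sup_{R_r(z)}|W_x-\ell|$, where $\ell$ ranges over affine functions of the space variable. In the variables $(s,y)$,
\[
W_s+a(s,x)W_{yy}=g:=(\cL W+H)-(H+\mu W_y)+\big(a(s,x)-a(s,y)\big)W_{yy}.
\]
The second term of $g$ is continuous. The third has $L^4(R_r(z))$ norm $O(r)$, while $|R_r|^{1/4}$ is of order $r^{3/4}$. Hence there are a constant $c$ and $r_0>0$ such that $\|g-c\|_{L^4(R_r(z))}\le C\omega r^{3/4}$ for $r\le r_0$ and all $z$ near $z_0$.

Let $v$ be the Gaussian potential that solves $v_s+a(s,x)v_{yy}=(g-c)1_{R_r(z)}$ with $v(t+r^2,\cdot)=0$. The space derivative of the kernel has $L^{4/3}$ norm at most $Cr^{1/4}$ over a time interval of length $r^2$. So $|v_y|\le C\omega r$. The function $h=W_y-v_y-\ell$ solves the homogeneous equation in $R_r(z)$, which is the heat equation after a time change. By interior estimates, for $\theta\le1/2$ it differs on $R_{\theta r}(z)$ from an affine function of $y$ by at most $C\theta^2\sup_{R_r(z)}|h|$. It follows that
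\[
e(\theta r)\le C\theta e(r)+C\theta^{-1}\omega .
\]
Fix $\theta$ with $C\theta\le1/2$ and iterate, using $e(r)\le1/r$. We obtain $e(r)\le C\omega$ for all small $r$, uniformly for $z$ near $z_0$.

Suppose $z_0\in\cK_2$ and put $u=1-W_x\ge0$. For $z\in\cC$ near $z_0$, let $r$ be the largest number not exceeding $\sqrt{u(z)}$ for which $u>0$ on $R_r(z)$. Then $r\to0$ as $z\to z_0$, $R_r(z)\subset\cC$, and $u\le r^2$ at some point of $\overline{R_r(z)}$. Choose an affine $\ell$ with $|u-\ell|\le m:=C\omega r$ on $R_{2r}(z)$. The affine function $\ell+m$ is nonnegative on $(x-2r,x+2r)$, so its maximum on $[x-r,x+r]$ is at most three times its minimum there. Hence $u\le3(r^2+2m)$ on $R_r(z)$. In $R_r(z)$ we have $\tL u=\partial_xQ_2$, which is bounded. The rescaled estimate (L1) gives
\[
|W_{xx}(z)|=|u_x(z)|\le C\Big(r^{-1}\sup_{R_r(z)}u+r\Big)\le C(\omega+r).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:reg}
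Under Assumption \ref{as:main}, $W$ is the unique solution of (\ref{hjb}), and $W_t$ and $W_{xx}$ are locally bounded in $S$. The function $U$ is nonnegative and upper semicontinuous, and
\begin{equation}\label{resid}
\cL W+H=U\quad\text{a.e.\ in }S .
\end{equation}
Every continuity point of $U$ is regular, and (\ref{resid}) holds there. This includes all zeros of $U$. Conversely, $U$ is continuous at every regular point with $t>0$.
\end{theorem}

\begin{proof}
We have $W_{xx}=0$ a.e.\ on $\cK_1\cup\cK_2$, and $W_{xx}$ is continuous on $\cC$. Proposition \ref{p:sob} and Lemma \ref{l:osc} show that $W_{xx}$, and hence $W_t$, is locally bounded. The lemma also shows that a point is regular if $\cL W+H$ has an essential limit there. By Proposition \ref{p:sob} this is the case, with limit zero, wherever $d=0$.

Let $z=(t,x)\in\cK_2$ and $y_0=\pi(z)$. Then $d(t,y_0)=0$, so $(t,y_0)$ is regular. As $W_x(t,\cdot)$ is maximal at $y_0$, we get $W_{xx}(t,y_0)=0$ and $W_t(t,y_0)=-Q_2(t,y_0)$. For $y\ge y_0$ it follows that
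\begin{equation}\label{touch}
W(s,y)\le W(s,y_0)+y-y_0=W(z)+y-x-Q_2(t,y_0)(s-t)+o(|s-t|).
\end{equation}
Taking $y=x$ and $s$ on both sides of $t$, we find
\begin{equation}\label{Wt}
W_t(z)=U(z)-Q_2(z)\qquad\text{if $z\in\cK_2$, $t>0$ and $W_t(z)$ exists.}
\end{equation}
This proves (\ref{resid}). If $x>y_0$, then by (\ref{touch}) we may apply (V1) at $z$ to the function $(\eps-Q_2(t,y_0))s+y$ for any $\eps>0$. Hence $U(z)\ge0$.

If $z_n\to z$ in $\cK_2$ and $\pi(z_n)\to y$, then $y$ lies in the facet of $z$, and $U(z_n)\to U(z)-U(t,y)\le U(z)$. Thus $U$ is upper semicontinuous, and it is continuous at its zeros. By (\ref{resid}) and the first paragraph, its continuity points are regular.

Conversely, let $z_0\in\cK_2$ be regular with $t_0>0$. Near $z_0$ all difference quotients of $W$ in time are close to $W_t(z_0)$. By (\ref{touch}), $-Q_2(t,\pi(z))\to W_t(z_0)$ as $z\to z_0$ in $\cK_2$, with equality at $z_0$. Since $W_{xx}(z_0)=0$, the restriction of $U$ to $\cK_2$ is continuous at $z_0$, with value $(\cL W+H)(z_0)$. If $z_0\in\bar\cC$, this value is zero, because $\cL W+H=0$ on $\cC$. So $U$ is continuous at $z_0$.
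\end{proof}

\section{Time Inhomogeneous Dynkin Game}\label{s:game}

In this section we use the original variables and assume $\hat G\in C^1$. The associated game is played on the diffusion $dY=(\mu+a_x)\,dt+\sigma\,dB$, with weight $\exp\int\mu_x\,dt$ and running payoff $H_x$. It pays $f_2$ if the minimizer stops first, $-f_1$ if the maximizer stops first, and $\hat G'(Y_T)$ at maturity. Its double obstacle problem asks for $V\in C(\bar S)\cap W^{1,2}_{2,\loc}(S)$ such that, with $\lambda=\tL V+H_x$,
\begin{equation}\label{vi}
\begin{gathered}
-f_1\le V\le f_2,\qquad V(T,\cdot)=\hat G',\\
\lambda\ge0\ \text{ a.e.\ on }\{V>-f_1\},\qquad \lambda\le0\ \text{ a.e.\ on }\{V<f_2\}.
\end{gathered}
\end{equation}
For the classical identification of the value of such a game with the solution of (\ref{vi}), see \cite{BL}. Our statements and proofs use only (\ref{vi}).

Almost everywhere, $\lambda$ equals $\partial_xQ_1$ on $\{V=-f_1\}$, equals $\partial_xQ_2$ on $\{V=f_2\}$, and vanishes elsewhere. So $\lambda$ is bounded on bounded sets, and $V_x$ is continuous on $S$ by (L1).

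\begin{theorem}\label{th:game}
Let Assumption \ref{as:main} hold and let $V$ solve (\ref{vi}). Then $W_x=V$ in $S$ if and only if both of the following hold.
\begin{enumerate}
\item[(D1)] The function $\int_0^xV(t,y)\,dy$ is bounded below on $\bar S$.
\item[(D2)] For a.e.\ $t$ there are $-\infty\le b_1\le b_2\le\infty$ such that $V(t,\cdot)=-f_1(t,\cdot)$ on $(-\infty,b_1)$, $\lambda(t,\cdot)=0$ a.e.\ on $(b_1,b_2)$, and $V(t,\cdot)=f_2(t,\cdot)$ on $(b_2,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $W_x=V$. Then (D1) holds because $W$ is bounded below and $W(\cdot,0)$ is bounded. Differentiating (\ref{resid}) gives $U_x=\lambda$ in the sense of distributions. So for a.e.\ $t$ the function $U(t,\cdot)$ has a continuous version $\bar U\ge0$ with $\bar U'=\lambda(t,\cdot)$, which vanishes where $-f_1<V<f_2$. Each component of $\{\bar U>0\}$ therefore lies in one of the two contact sets. If it lies in $\{V=f_2\}$, then $\bar U$ is nondecreasing on it, so it has the form $(b_2,\infty)$. Otherwise it has the form $(-\infty,b_1)$. Taking $b_2=\infty$ or $b_1=-\infty$ when the corresponding component is absent, we obtain (D2).

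Now assume (D1) and (D2). Since the $f_i$ are bounded away from zero, (D1) gives a constant $R$ with $b_1\le R$ and $b_2\ge-R$. Put
\[
\varrho(t,x)=\int_0^x\lambda(t,y)\,dy-\min_{|x'|\le R}\int_0^{x'}\lambda(t,y)\,dy .
\]
For a.e.\ $t$, $\varrho(t,\cdot)$ is nonincreasing to the left of $b_1$, zero between $b_1$ and $b_2$, and nondecreasing to the right of $b_2$. So $\varrho\ge0$ a.e., and $\varrho=0$ a.e.\ on $O=\{-f_1<V<f_2\}\cap S$.

Let $w_0=\int_0^xV\,dy$. The function $\cL w_0+H-\varrho$ has zero derivative in $x$, so it equals some $\gamma(t)$. For $\chi\in C_c^\infty(\R)$ with $\int\chi=1$,
\[
\gamma(t)=\frac{d}{dt}\int\chi w_0\,dx+\int\big[-(a\chi)_xV+\chi(\mu V+H-\varrho)\big]\,dx .
\]
The last integral is bounded, so $\int_0^t\gamma$ extends continuously to $t=T$. Put $w=w_0-\int_0^t\gamma+c$, with the constant $c$ chosen so that $w(T,\cdot)=\hat G$. Then $w$ is continuous on $\bar S$ and bounded below, $w_x=V$, $w_{xx}$ is continuous on $S$, and $\cL w+H=\varrho$.

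It follows that $w$ is a classical solution of $\cL w+H=0$ in $O$, which gives (V2). Also, for every $x$ and $t<t'<T$,
\[
w(t',x)-w(t,x)\ge-\int_t^{t'}(aw_{xx}+\mu w_x+H)(r,x)\,dr ,
\]
which gives (V1). By uniqueness, $w=W$.
\end{proof}

\section{Time Inhomogeneous Singular Control}\label{s:control}

The function $U$ may be discontinuous and (\ref{resid}) holds only almost everywhere. So It\^o's formula for $W$ along a singularly controlled path needs proof. We start with a form of Le Gall's lemma \cite{LG}.

\begin{lemma}\label{l:tanaka}
Let $D$ be a semimartingale on $[r_1,r_2]$ with absolutely summable jumps, and let $\tilde D=D-\sum\Delta D$. Almost surely on the event that $d\langle\tilde D\rangle_t\le M|D_t|\,dt$ for some finite $M$,
\[
D_t^+-D_{r_1}^+=\int_{r_1}^t1_{\{D>0\}}\,d\tilde D+\sum_{r_1<r\le t}\Delta(D^+)_r ,\qquad r_1\le t\le r_2 .
\]
\end{lemma}

\begin{proof}
Take a convex $\phi\in C^2$ with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[1,\infty)$. Apply It\^o's formula to $\phi(nD)/n$. On the stated event the second order term is at most $CM\int1_{\{0<D<1/n\}}\,dt$, which tends to zero. The other terms converge by dominated convergence.
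\end{proof}

\begin{proposition}\label{p:ito}
For every trajectory from $(s,x)\in S$ and $s\le t<T$,
\begin{equation}\label{itoW}
W(t,X_t)=W(s,x)+\int_s^t(U-H)(r,X_r)\,dr+\int_s^t\sigma W_x\,dB+\int_s^tW_x\circ dA .
\end{equation}
\end{proposition}

\begin{proof}
Let $W^n$ and $U^n$ be smooth averages of $W$ and $U$ over $R_{1/n}(z)$, taken with the same kernel. The coefficients are continuous and $W_{xx}$ is locally bounded. So $\cL W^n+H-U^n\to0$, $W^n\to W$ and $W^n_x\to W_x$, locally uniformly in $S$. Also $U^n\ge0$ and $\limsup U^n\le U$ everywhere. Pass to the limit in (\ref{ito}) for $W^n$. This gives (\ref{itoW}) with $U(r,X_r)$ replaced by a process $\rho_r$ that satisfies
\[
0\le\rho_r\le U(r,X_r).
\]

Fix a rational $q$ and put
\[
D_r=X_r-q-W(r,X_r)+W(r,q)=\int_q^{X_r}\big(1-W_x(r,y)\big)\,dy .
\]
Since $W(\cdot,q)$ is locally Lipschitz on $[0,T)$, $D$ is a semimartingale there, and
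\[
d\tilde D_r=\big[W_t(r,q)+Q_2(r,X_r)-\rho_r\big]dr+\big(1-W_x(r,X_r)\big)(\sigma\,dB_r+dA^c_r).
\]
Let $s<r_1<r_2<T$ be rational, and work on the event $\inf_{[r_1,r_2]}X>q$. There $D\ge0$. As $1-W_x$ is nonnegative and locally Lipschitz in space, we also have $(1-W_x(r,X_r))^2\le MD_r$ on $[r_1,r_2]$ for a finite random $M$. By Lemma \ref{l:tanaka}, $\int1_{\{D=0\}}\,d\tilde D$ vanishes identically on $[r_1,r_2]$.

When $D_r=0$, the points $q$ and $X_r$ lie in one facet of $\cK_2$, and $W_x(r,X_r)=1$. Thus for a.e.\ such $r$, by (\ref{Wt}),
\[
\rho_r=W_t(r,q)+Q_2(r,X_r)=U(r,X_r).
\]
Every continuity time $r>s$ of $X$ with $(r,X_r)\in\cK_2$ and $U(r,X_r)>0$ is covered by some choice of $q,r_1,r_2$. The case of $\cK_1$ is symmetric, and $\rho=U$ is clear where $U=0$.
\end{proof}

\begin{theorem}\label{th:ver}
Under Assumption \ref{as:main}, a trajectory from $(s,x)\in S$ is optimal if and only if the following hold almost surely.
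\begin{enumerate}
\item[(S1)] $U(t,X_t)=0$ for a.e.\ $t\in[s,T)$.
\item[(S2)] On $[s,T)$ and for $i=1,2$, the measure $dA^{(i),c}$ is carried by $\{t:(t,X_t)\in\cK_i\}$, and at each jump of $A^{(i)}$ the interval $I_t$ lies in one facet of $\cK_i$.
\item[(S3)] The point $X_T$ attains the minimum in (\ref{Ghat}) for $x=X_{T-}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The process $\Lambda_t=\int_s^t(1+W_x)\circ dA^{(1)}+\int_s^t(1-W_x)\circ dA^{(2)}$ is nonnegative and nondecreasing. By (\ref{itoW}),
\begin{equation}\label{gap0}
\int_s^tH\,dr+|A|_t+W(t,X_t)=W(s,x)+\int_s^tU\,dr+\Lambda_t+\int_s^t\sigma W_x\,dB .
\end{equation}
Let $t\uparrow T$ and take expectations. Since $\sigma W_x$ is bounded,
\begin{equation}\label{gap}
J(X)-W(s,x)=E\Big[\int_s^TU\,dr+\Lambda_{T-}+\big(|\Delta X_T|+G(X_T)-\hat G(X_{T-})\big)\Big].
\end{equation}
The three terms are nonnegative. They vanish exactly under (S1), (S2) and (S3), respectively.
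\end{proof}

No regularity of the set $\{U=0\}$ is available for solving (S1)--(S3) directly. We use the order of the real line instead.

\begin{lemma}\label{l:lattice}
Fix a basis and an initial point.
\begin{enumerate}
\item[(i)] If $X,Y$ are trajectories, so are $X\vee Y$ and $X\wedge Y$, and
\[
J(X\vee Y)+J(X\wedge Y)\le J(X)+J(Y).
\]
\item[(ii)] Let $(X^n)$ be a monotone sequence of trajectories with bounded costs and pointwise limit $\bar X$. Then $X_t=\bar X_{t+}$ for $t<T$, $X_T=\bar X_T$, defines a trajectory with $J(X)\le\liminf J(X^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\sigma$ is locally Lipschitz, Lemma \ref{l:tanaka} applies to $D=X-Y$. It shows that $X\vee Y=Y+D^+$ and $X\wedge Y=X-D^+$ satisfy (\ref{sde}), with controls whose continuous parts are
\[
1_{\{X>Y\}}dA^{X,c}+1_{\{X\le Y\}}dA^{Y,c}\qquad\text{and}\qquad 1_{\{X\le Y\}}dA^{X,c}+1_{\{X>Y\}}dA^{Y,c}.
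\]
The jumps satisfy $|\Delta(X\vee Y)|+|\Delta(X\wedge Y)|\le|\Delta X|+|\Delta Y|$. So the sum of the control costs does not increase. The sums of the holding costs and of the terminal costs are unchanged.

(ii) By (\ref{coer}) and (\ref{moment}), $E|A^n|_T$ and $E\sup_t|X^n_t|$ are bounded. By monotonicity and Fatou's lemma, $\sup_{n,t}|X_t^n|$ is integrable. Pass to a subsequence along which the costs tend to their lower limit. By dominated convergence, along a further subsequence $X^n-A^n$ converges uniformly, almost surely, to
\[
M_t=x+\int_s^t\mu(r,\bar X_r)\,dr+\int_s^t\sigma(r,\bar X_r)\,dB_r .
\]
So $\bar X-M$ is the pointwise limit of $A^n$, and its variation, counted from the initial value zero, is at most $\liminf|A^n|_T$. Taking right limits on $[s,T)$ preserves adaptedness and does not increase this variation. It changes each path at countably many times only, so it leaves $M$ unchanged. Hence $X$ is a trajectory. The inequality for the cost follows from Fatou's lemma and $H,G\ge-C(1+|x|)$.
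\end{proof}

\begin{theorem}\label{th:ex}
Under Assumption \ref{as:main}, for every $(s,x)\in S$ and on every basis there is an optimal trajectory. In particular there is one adapted to the augmented filtration of $B$. The maximum and the minimum of two optimal trajectories are optimal.

Furthermore, fix $(s,x)$ and a bounded, strictly increasing $\chi\in C^1(\R)$. For all but countably many $\theta\in\R$, the optimal trajectory for the holding cost $H+\theta\chi$ is pathwise unique on $[s,T)$.
\end{theorem}

\begin{proof}
We first construct nearly optimal trajectories on the given basis. For $\eps>0$ the set $\{U\ge\eps\}$ is relatively closed in $S$ and contains no landing point. Let $X^n$ be uncontrolled, except that at the first $n$ times $\tau_1,\dots,\tau_n$ at which it reaches this set, it jumps to the point given by the Borel map $\pi$. We put $\tau_k=T$ if there is no $k$-th such time before $T$. By (\ref{dbound}), $X^n$ is a trajectory. It has $\Lambda=0$, and $U(t,X^n_t)<\eps$ for $t<\tau_n$.

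Stop (\ref{gap0}) at $\tau_n$, and use (\ref{coer}) and $W\ge-\Psi$. This gives
\[
\kappa E|A^n|_T\le W(s,x)+\Psi(s,x)+\eps T .
\]
By (\ref{moment}) and monotone convergence, $\sup_n|A^n|_T$ and $\sup_n\sup_{t\le\tau_n}|X^n_t|$ are integrable. On bounded sets $U\le Ld$, so along almost every path the jump sizes are bounded away from zero. Hence $\tau_n=T$ for large $n$, and the $X^n$ define a single trajectory. Add a jump at $T$ to the smallest minimizer in (\ref{Ghat}). By (\ref{gap}) the resulting cost is at most $W(s,x)+\eps T$.

Write $W$ for $W(s,x)$ and choose trajectories $Y^k$ with $J(Y^k)\le W+2^{-k}$. Lemma \ref{l:lattice}(i) and $J(X\wedge Y)\ge W$ give
\begin{equation}\label{subadd}
J(X\vee Y)-W\le\big(J(X)-W\big)+\big(J(Y)-W\big),
\end{equation}
and likewise for $X\wedge Y$. So $Y^n\vee\dots\vee Y^m$ has cost at most $W+2^{1-n}$. Letting $m\to\infty$ in Lemma \ref{l:lattice}(ii), we get trajectories $Z^n$ with the same bound, and they decrease in $n$. A second application of the lemma gives a trajectory of cost $W$. The assertion on maxima and minima also follows from (\ref{subadd}).

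Finally, the value at $(s,x)$ for $H+\theta\chi$ is a finite concave function of $\theta$. It is therefore differentiable outside a countable set. At a point of differentiability, $E\int_s^T\chi(X_t)\,dt$ equals the derivative for every optimal $X$, in the original variables. Applying this to the maximum and the minimum of two optimal trajectories shows that they agree on $[s,T)$.
\end{proof}

\begin{remark}
Uniqueness can fail for smooth data. Let $\mu=0$ and $a=f_1=f_2=1$. Let $G'$ be smooth with compact support, $|G'|\le1$ and $G'(0)=1$, and put $H=-G''$. Then $W=G$ and $U=0$. From $x<0$ it is optimal to do nothing, and it is also optimal to reflect downward at $0$.
\end{remark}

\section{Regularity of the Free Boundaries}\label{s:fb}

By Theorem \ref{th:reg}, singular points lie in $\{U>0\}$, where a jump is optimal. In this section we locate them. The main step is to show that near a point where $U>0$, a facet cannot break up as time runs backward.

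\begin{lemma}\label{l:barrier}
Let $(t_0,x_1)\in S$, with $x_1$ interior to a facet of $\cK_2$ at time $t_0$. Suppose $\partial_xQ_2\ge c>0$ a.e.\ near $(t_0,x_1)$. For every small $\rho>0$ there is $\delta>0$ such that, for $(t_0-\delta)^+\le t\le t'\le t_0+\delta$,
\[
\{t'\}\times[x_1-2\rho,x_1+2\rho]\subset\cK_2\quad\Longrightarrow\quad\{t\}\times[x_1-\rho,x_1+\rho]\subset\cK_2 .
\]
\end{lemma}

\begin{proof}
Let $u=1-W_x$. For $|y_1-x_1|\le\rho$ put $\phi(y)=\eta(y-y_1)^2$, where $\eta>0$ is so small that $\eta\rho^2\le1$ and $\tL\phi\le c$ near $(t_0,x_1)$. Choose $\delta$ so that $u\le\eta\rho^2$ for times within $\delta$ of $t_0$ and $|y-x_1|\le2\rho$. In $[t,t')\times(y_1-\rho,y_1+\rho)$, the set $O=\{u>\phi\}$ lies in $\cC$. There $\tL(u-\phi)=\partial_xQ_2-\tL\phi\ge0$, and $u\le\phi$ on $\bar O\setminus O$. By (L2), $O$ is empty. So $u(t,y_1)=0$.
\end{proof}

\begin{assumption}\label{as:C1}
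The derivatives $\partial_xQ_1$ and $\partial_xQ_2$ are continuous on $S$.
\end{assumption}

This holds if $\mu_x,\sigma_x,H_x$ are continuous.

\begin{proposition}\label{p:persist}
Let Assumption \ref{as:C1} hold. Let $z_0=(t_0,x_0)$ with $t_0>0$ and $x_0$ interior to a facet of $\cK_2$, and let $0<\eps<U(z_0)$. Then there are $\delta>0$ and $x_1<x_0<x_3$ such that
\[
[t_0-\delta,t_0]\times[x_1,x_3]\subset\cK_2,\qquad U(t_0,x_1)<\eps .
\]
\end{proposition}

\begin{proof}
On the facet, $U(t_0,\cdot)$ differs from $Q_2(t_0,\cdot)$ by a constant. By Sard's theorem it has a regular value $c\in(0,\eps)$. Let $x_1$ be the largest point of $(\pi(z_0),x_0)$ at which it equals $c$. Then $\partial_xQ_2(t_0,x_1)>0$. Choose $x_0<x_3<x_4$ in the facet with
\begin{equation}\label{above}
Q_2(t_0,y)>Q_2(t_0,x_1)\qquad\text{for }x_1<y\le x_4 .
\end{equation}
By Lemma \ref{l:barrier}, there are $x_2\in(x_1,x_0)$ and $\delta\in(0,t_0)$ with $[t_0-\delta,t_0]\times[x_1,x_2]\subset\cK_2$. Let $\phi(y)=((y-x_3)^+)^3$, and for $t\in[t_0-\delta,t_0]$ put
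\[
M(t)=W(t,x_1)-x_1=W(t,x_2)-x_2,\qquad m(t)=\min_{x_2\le y\le x_4}\{W(t,y)-y+\phi(y)\}.
\]
Both functions are Lipschitz, $m\le M$, and $m(t_0)=M(t_0)$. By (\ref{Wt}), $M'(t)\ge-Q_2(t,x_1)$ a.e.

Let $t$ be a time at which $m$ is differentiable and $m(t)<M(t)$, and let $y$ be the smallest minimizer. Then $y>x_2$. At time $t_0$ the minimizers form the interval $[x_2,x_3]$, so $(y-x_3)^+$ is uniformly small when $\delta$ is small. In particular $y<x_4$ and $W_x(t,y)=1-\phi'(y)>0$. We must have $\pi(t,y)=y$, since otherwise points slightly to the left of $y$ would be minimizers too. By Theorem \ref{th:reg}, $(t,y)$ is regular and $\cL W+H=0$ there. As $W_{xx}(t,y)\ge-\phi''(y)$,
\[
m'(t)=W_t(t,y)\le-Q_2(t,y)+a\phi''(y)+\mu\phi'(y).
\]
By (\ref{above}), for small $\delta$ we have $(M-m)'>0$ a.e.\ on $\{M>m\}$. So $M-m$ is nonnegative and nondecreasing, and it vanishes at $t_0$. Hence $M=m$ on $[t_0-\delta,t_0]$. This gives $W(t,x_3)-x_3\ge W(t,x_1)-x_1$, that is, $W_x(t,\cdot)=1$ on $[x_1,x_3]$.
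\end{proof}

\begin{theorem}\label{th:sing}
Under Assumptions \ref{as:main} and \ref{as:C1} there is a countable set $N$ with the following property. For $t\in[0,T)\setminus N$, the point $(t,x)$ is singular if and only if $x$ is the repelling end of a facet and $U(t,x)>0$. In particular the singular set has Lebesgue measure zero.
\end{theorem}

\begin{proof}
For $i=1,2$ and rational $q<q'$, consider the set $\{t:\{t\}\times[q,q']\subset\cK_i\}$. Let $N$ consist of $0$ and the right ends of the nondegenerate components of all these sets. Then $N$ is countable. Let $z_0=(t_0,x_0)$ with $t_0\notin N$. If $U(z_0)=0$, then $z_0$ is regular. So suppose $U(z_0)>0$ and $z_0\in\cK_2$.

If $x_0$ is a repelling end, then $z_0\in\bar\cC$. Hence $U$ is discontinuous at $z_0$, and $z_0$ is singular.

Otherwise $x_0$ is interior to its facet. Apply Proposition \ref{p:persist} with a small $\eps$, and move $x_1,x_3$ slightly inward to make them rational. Since $t_0\notin N$, we have $\{t\}\times[x_1,x_3]\subset\cK_2$ for all $t$ in a two-sided neighborhood of $t_0$. Near $z_0$, therefore,
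\[
U(t,x)=Q_2(t,x)-Q_2(t,x_1)+U(t,x_1)\ge Q_2(t,x)-Q_2(t,x_1).
\]
The right side tends to $U(z_0)-U(t_0,x_1)>U(z_0)-\eps$. So $U$ is lower semicontinuous at $z_0$, hence continuous there, and $z_0$ is regular.

For $t\notin N$ the section of the singular set is countable, which gives the last assertion.
\end{proof}

We now return to the geometry considered in \cite{Y}.

\begin{assumption}\label{as:band}
Problem (\ref{vi}) has a solution $V$ whose contact sets in $S$ are $\{V=-f_1\}=\{x\le b_1(t)\}$ and $\{V=f_2\}=\{x\ge b_2(t)\}$, for bounded functions $b_1<b_2$. For $0<t<T$, $Q_1(t,\cdot)$ is strictly decreasing on $(-\infty,b_1(t)]$ and $Q_2(t,\cdot)$ is strictly increasing on $[b_2(t),\infty)$.
\end{assumption}

\begin{corollary}\label{cor:band}
Under Assumptions \ref{as:main}, \ref{as:C1} and \ref{as:band} the following hold.
\begin{enumerate}
\item[(i)] $W_x=V$. The functions $b_1,b_2$ are left continuous, with at most countably many discontinuities.
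\item[(ii)] $W\in C^{1,2}((0,T)\times\R)$ if and only if $b_1,b_2$ are continuous on $(0,T)$. If they are continuous on $[0,T)$, then $W\in C^{1,2}(S)$.
\item[(iii)] If $b_1(s)\le x\le b_2(s)$, the optimal trajectory is pathwise unique and continuous on $[s,T)$, and it is the diffusion reflected at $b_1$ and $b_2$. From any other $x$ it is optimal to jump first to the nearest point of $[b_1(s),b_2(s)]$. The jump at $T$ is given by (S3).
\end{enumerate}
\end{corollary}

\begin{proof}
Conditions (D1) and (D2) hold, so $W_x=V$. Thus $\pi(t,\cdot)$ is the projection onto $[b_1(t),b_2(t)]$, and for $t>0$ we have $U>0$ exactly outside this interval. Since $\cK_2$ is closed, $b_2$ is lower semicontinuous. Proposition \ref{p:persist}, applied at every $x_0>b_2(t_0)$, shows that $b_2$ is left continuous.

If $b_1,b_2$ are continuous at $t$, then $U$ is continuous at every point $(t,x)$. Conversely, if $t>0$ and $U$ is continuous at every $(t,x)$, then $U>0$ near $(t,x)$ for each $x>b_2(t)$, so $b_2$ is upper semicontinuous at $t$. Theorems \ref{th:reg} and \ref{th:sing} now give (i) and (ii).

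Let $X$ be an optimal trajectory from a point with $b_1(s)\le x\le b_2(s)$; it exists by Theorem \ref{th:ex}. By (S1) and left continuity, $b_1(t)\le X_{t-}\le b_2(t)$ for all $t\in[s,T)$. By (S2), $X$ then has no jumps on $[s,T)$, and $A^{(i)}$ increases only when $X=b_i$. So $X$ is a reflected diffusion. Two such processes satisfy $(X-Y)\,d(A^X-A^Y)\le0$. It\^o's formula for $(X-Y)^2$, localization and Gronwall's inequality give $X=Y$. For other $x$ use $W(s,x)=W(s,\pi(s,x))+|x-\pi(s,x)|$.
\end{proof}

\begin{remark}
Our $f_i$ and $V$ are $e^{-ct}f_i$ and $e^{-ct}V$ in the notation of \cite{Y}, where $\mu=cx+d$. Assumption \ref{as:band} records the structure of the game found in Section 3 of that paper, without the $C^1$ hypothesis on the curves. In that setting we require two things that are not written in \cite{Y}. One is the continuity of $\sigma'$. The other is the boundedness of $1/f_i$ and of the first derivatives of $f_i$, which is a restriction only as $|x|\to\infty$.
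\end{remark}

For convex data no hypothesis on the game is needed, and neither is Assumption \ref{as:C1}.

\begin{theorem}\label{th:convex}
Let Assumption \ref{as:main} hold. Suppose that, for every $t$, $Q_1(t,\cdot)$ and $Q_2(t,\cdot)$ are convex functions of $\Phi(t,\cdot)$, and that $G-\Psi(T,\cdot)$ is a convex function of $\Phi(T,\cdot)$. Then the time sections of $\cK_1$ and $\cK_2$ are half-lines or empty, and $W\in C^{1,2}(S)$.
\end{theorem}

If $f_1,f_2$ depend only on $t$, the hypothesis says that $H-f_1\mu$, $H+f_2\mu$ and $G$ are convex in $x$. It then places no condition on $\sigma$.

\begin{proof}
In normalized variables $\hat G$ is convex, and so is $(H+p\mu)(t,\cdot)$ for $|p|\le1$. We first show that $W$ is convex in $x$. With $w^\eps$ from Lemma \ref{l:strict}, $\theta\in[0,1]$ and $x=\theta x_1+(1-\theta)x_2$, consider
\begin{align*}
\Xi&=W(t,x)-\theta w^\eps(t,x_1)-(1-\theta)w^\eps(t,x_2)\\
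&\le2\theta(1-\theta)|x_2-x_1|-c_\eps\big(\theta x_1^2+(1-\theta)x_2^2\big).
\end{align*}
The last bracket is at least $\theta(1-\theta)(x_2-x_1)^2$. So on $\{\Xi>0\}$ the difference $x_2-x_1$ is bounded, and then so are $x_1,x_2$. If this set is not empty, $\Xi$ attains its maximum at a point with $t<T$ and, say, $x_1<x<x_2$.

Let $\varphi(s,\cdot)$ be the affine function that agrees with $w^\eps(s,\cdot)$ at $x_1$ and $x_2$, and let $p$ be its slope at $s=t$. Then $W-\varphi$ has a local maximum at $(t,x)$, so $|p|\le1$. Varying $x_j$ with $x$ fixed shows that $w^\eps(t,\cdot)\ge\varphi(t,\cdot)$ near $x_j$. Hence $w^\eps_x(t,x_j)=p$. By Lemma \ref{l:strict}, $w^\eps$ is $C^{1,2}$ near $(t,x_j)$, and at that point $w^\eps_{xx}\ge0$ and $w^\eps_t+p\mu+H<0$. By convexity of $H+p\mu$ we get $(\cL\varphi+H)(t,x)<0$, contrary to (V1). So $\Xi\le0$, and letting $\eps\to0$ shows that $W$ is convex in $x$.

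Thus $\cK_1=\{x\le b_1(t)\}$ and $\cK_2=\{x\ge b_2(t)\}$, with possibly infinite $b_i$, and
\[
U(t,x)=\big[Q_2(t,x)-Q_2(t,x\wedge b_2(t))\big]+\big[Q_1(t,x)-Q_1(t,x\vee b_1(t))\big].
\]
This is locally Lipschitz in $x$, so $W_x\in W^{1,2}_{p,\loc}(S)$ for all $p<\infty$ by (L3). By Theorem \ref{th:reg} and symmetry, it remains to show that the first bracket is continuous at every point with a given time $t_0$.

As $b_2$ is lower semicontinuous, we may assume $b_0=b_2(t_0)<\infty$. Since $U\ge0$ and $Q_2$ is convex, $Q_2(t_0,\cdot)$ is constant from $b_0$ up to some $b^*\in[b_0,\infty]$ and strictly increasing beyond $b^*$. It suffices to prove $\limsup_{t\to t_0}b_2(t)\le b^*$. Let $x_1>b^*$. By convexity and continuity of $Q_2$, Lemma \ref{l:barrier} applies at $(t_0,x_1)$. Take $\rho$ with $x''=x_1-2\rho>b_0$. If $b_2(t')\le x''$ for some $t'\in(t_0,t_0+\delta]$, the lemma gives $b_2\le x_1$ near $t_0$, as desired.

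Suppose there is no such $t'$. After decreasing $\delta$, there is $x'<b_0$ with $(t_0,t_0+\delta)\times(x',x'')\subset\cC$. On $[t_0,t_0+\delta)\times\{x'<x<y<x''\}$ put $Z(t,x,y)=W_x(t,y)-W_x(t,x)\ge0$. Write $\nu=\mu+a_x$ and $p=W_x(t,x)$, and suppress $t$. From $\tL W_x=-H_x$ we get, almost everywhere,
\begin{multline*}
Z_t+a(x)Z_{xx}+a(y)Z_{yy}+\nu(x)Z_x+\nu(y)Z_y+\mu_x(y)Z\\
=(H_x+p\mu_x)(x)-(H_x+p\mu_x)(y)\le0 .
\end{multline*}
Also $Z(t_0,x,y)=0$ when $b_0<x<y$. By the strong maximum principle \cite[Chapter VII]{Li}, a nonnegative strong supersolution of a uniformly parabolic equation with bounded coefficients that vanishes at such a point vanishes throughout the cylinder. So $W_x(t_0,\cdot)=1$ on $(x',x'')$, which contradicts $x'<b_0$.
\end{proof}

Both exceptions in Theorem \ref{th:sing} are necessary. In the following examples $\mu=0$ and $a=f_1=f_2=1$.

\begin{example}
Let $g$ be continuous with compact support, equal to $1-x^2/2$ on $[-\frac12,0]$, to $1$ on $[0,1]$, and to $(3-x^2)/2$ on $[1,\frac32]$. Outside $[0,1]$ let $g$ be smooth with $|g|<1$. Put $G=\int_0^xg$, and let $H=x$ on $[0,1]$ and $H=-g'$ elsewhere. Then $H$ is smooth.

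The time independent function $G$ is a solution of (\ref{hjb}). Indeed, it solves the linear equation outside $[0,1]$, and a test function in (V1) at a point of $[0,1]$ has $\varphi_t\ge0$ and $\varphi_{xx}\ge0$. So $W=G$ and $U=x1_{[0,1]}(x)$. At every time, $W_{xx}$ jumps at the repelling end $x=1$. In particular $W_x$ is not a solution of (\ref{vi}).
\end{example}

\begin{example}
Let $t_1,t_2,\dots$ be distinct points of $(0,T)$, and put $b(t)=\sum_{t_n<t}2^{-n}$. Choose smooth, nondecreasing, nonconstant functions $\theta_n$ that vanish on $(-\infty,b(t_n)]$, are constant on $[b(t_n)+2^{-n},\infty)$, and satisfy $\|\theta_n\|_{C^n}\le2^{-n}/(1+T)$. Let $G_0$ be smooth with $0\le G_0'\le1$, $G_0'=0$ on $(-\infty,-1]$ and $G_0'=1$ on $[0,\infty)$. Put
\[
w=G_0-\sum_n(t-t_n)^+\theta_n,\qquad H=\sum_n\theta_n-w_{xx},\qquad G=w(T,\cdot).
\]
The function $H$ is bounded, Lipschitz in $t$ and smooth in $x$, and Assumption \ref{as:C1} holds. We have $0\le w_x\le1$, and $w_x=1$ for $x\ge b(t)$. The right derivative in time satisfies
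\[
\partial_t^+w+w_{xx}+H=\sum_{t_n>t}\theta_n ,
\]
which is nonnegative, nondecreasing in $x$, and zero for $x\le b(t)$. Hence $W=w$, and $W_x$ solves (\ref{vi}). The times at which $W$ has singular points are exactly the $t_n$. So the singular times can be any countable subset of $(0,T)$, for instance a dense one, even when the connection with the game holds.
\end{example}

\section*{Concluding Remarks}

Three properties that come together in convex problems turn out to be separate in general. Under Assumption \ref{as:main}, a strong optimal control always exists. The connection with the Dynkin game holds under the conditions of Theorem \ref{th:game}, and only then. Classical solvability at positive times is equivalent to the continuity of $U$.

We have not proved that the free boundaries in \cite{Y} are $C^1$. Corollary \ref{cor:band} shows that this property is needed neither for the classical solution nor for the optimality of reflection. The finer regularity of repelling boundaries is not treated here. The existence proof and the description of the singular set both use the order of the real line, so higher dimensions would call for other arguments.

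\end{document}
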